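# Canonicity with Decidable Type Checking for True Propositional Axioms and Well-Founded Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

A type theory that postulates proof irrelevance, extensionality or excluded middle has closed programs that get stuck on the postulate. A type theory that builds proof irrelevance into conversion and computes by recursion on accessibility proofs has undecidable conversion. This paper shows that the first defect can be repaired, and that the second cannot be repaired without giving up canonicity.

The calculus has an impredicative universe of propositions, cumulative universes, natural numbers, sums, dependent pairs, W-types, quotients, identity types, and an accessibility predicate that eliminates into every universe. Its syntax marks proofs and data, and its conversion is untyped and has no η-rule. It is extended by structural axioms, chiefly the injectivity of type formers, and by four reduction schemes that let an eliminator act on a closed normal proof.

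The main theorem is proved in ZFC with infinitely many inaccessible cardinals. It applies to every computable family of axioms true in a set-theoretic model with labeled types, including proof irrelevance, function and propositional extensionality, excluded middle and choice. Every typable term has a normal form, and type checking is decidable. Every closed data term reduces to an introduction form, provided that axioms producing data, such as choice, occur in it only inside proofs and proposition formers. Conversely, no consistent extension of the calculus with definitional proof irrelevance has both canonicity for natural numbers and decidable conversion, even if the computation rule for accessibility is dropped.

## 1 Introduction

### 1.1 Postulates and computation

The kernel theory of Will (2026) takes proof irrelevance as an axiom,

  irrel : ∀P:Prop. ∀p q:P. Id(P, p, q),

because the knowledge store built on it must tell two proofs of a claim apart. The price is that transport along irrel does not reduce. Will (§2.8) considers one repair, which lets reflexivity prove any two proofs equal, and shows that it destroys subject reduction.

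Lean makes the opposite choice, and its conversion is undecidable (Carneiro 2019; Gilbert et al. 2019). Observational type theory has canonicity and decidable conversion, but does not eliminate accessibility proofs into data (Pujet and Tabareau 2023). Felicissimo et al. (2026) restore that elimination with a pair of theories. In one, recursion unfolds by conversion and type checking may diverge. In the other, type checking is decidable and recursion unfolds only propositionally.

This paper asks whether a single theory can have all of these properties. The answer depends on the choice that Will made for a different reason.

### 1.2 Four requirements

**Axioms.** Proofs may use proof irrelevance, extensionality, classical logic, and any other true postulate.

**Well-founded recursion.** Accessibility is a proposition, and its eliminator targets every universe, with the usual computation rule.

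**Canonicity.** A closed program reduces to a value, whatever axioms occur in the proofs that justify its casts and its termination.

**Decidability.** Conversion and type checking are decidable in all contexts, including inconsistent ones.

Section 2 defines a calculus K and, for each environment 𝒮 of axioms, an extension K\*(𝒮). Every environment contains the structural axioms of Section 2.2, and the reduction rules do not depend on 𝒮. A *program* is a closed typable data term in which axioms producing data occur only inside proofs or inside subterms headed by ∀, Id or Acc. If all axioms are propositions, every closed typable data term is a program.

**Theorem A.** *Assume ZFC with infinitely many inaccessible cardinals. Let 𝒮 be a well-formed computable environment that is true in the model of Section 4. Then K\*(𝒮) has the following properties.*

1. *It is confluent and consistent, and it satisfies subject reduction.*
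2. *Every typable term has a normal form. Type checking and conversion of typable terms are decidable.*
3. *Every program reduces to an introduction form. A program of type Nat reduces to the numeral that it denotes.*
4. *Between typable terms that mention no axiom, conversion is βι-conversion.*

**Theorem B.** *Consider a consistent extension of K, possibly without the computation rule for accessibility, in which the closed terms of K of type Nat are convertible to numerals. If it has definitional proof irrelevance, then its conversion and its type checking are undecidable.*

The four requirements are therefore compatible with proof irrelevance as an axiom, and incompatible with proof irrelevance as a rule of conversion.

### 1.3 The structure of this paper

The new rules rest on the fact that a closed proof is true, so an eliminator need not wait for it to become a constructor. The difficulty is normalization. A reducibility model has elements in every type, including false propositions, so it cannot see why a closed proof of accessibility is safe to unfold.

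The proof therefore uses two models. After the syntactic metatheory of Section 3, the set-theoretic model of Section 4 shows that closed typable accessibility proofs admit no infinite descent. The reducibility model of Section 5 is built over a reduction that trusts only typable proofs, and it needs no other fact about truth. Section 6 completes Theorem A, and Section 7 proves Theorem B. Sections 8 and 9 discuss earlier work and the limits of the results.

## 2 The calculus

### 2.1 Terms and operators

K follows the logical core of Will's kernel: Prop is impredicative and lies below no data universe, the data universes are cumulative, and products are covariant in the codomain. It has a fixed stock of inductive types, adds quotients, and records in the syntax which terms are proofs.

**Definition 2.1 (Terms).** There are two *kinds*, p (proof) and d (data). The *sorts* are Prop, U₀, U₁, …. Put k(Prop) = p, k(Uᵢ) = d, Prop⁺ = U₀ and Uᵢ⁺ = Uᵢ₊₁. Let s ⊔ s′ be Uᵢ, where i is the largest index occurring in s and s′, or 0 if there is none. Terms are

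  t, A, B ::= x | α | s | Πˡx:A. B | λx:A. t | t t | o(t₁, …, tₙ),

where α is an axiom, l is a kind, and o is an operator.

Every variable, axiom and operator has a kind, and there are infinitely many variables of each kind. Sorts and products are data. An abstraction has the kind of its body, and an application has the kind of its head. The terms A and B are data, and each argument of an operator has a prescribed kind. Renaming and substitution respect kinds.

We write ∀ for Πᵖ and omit marks that are evident. The connectives ⊥, ⊤, ¬, ∧, ∨, ∃ have their impredicative definitions.

**Operators.** Each operator has a *signature* o(Δ) : T, where Δ is a telescope. The sorts in a signature are part of the operator's name, and they determine its kind and the kinds of its arguments.

The *data formers* D have parameters π, a sort s_D, and constructors c with fields ȳ. Their signatures are D(π) : s_D and c(π, ȳ) : D(π).

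| D | Parameters π | s_D | Constructors and fields |
|---|---|---|---|
| Nat | none | U₀ | zero; succ(n : Nat) |
| Sum | A : s, B : s′ | s ⊔ s′ | inl(a : A); inr(b : B) |
| Sig | A : s, B : A → s′ | s ⊔ s′ | pair(a : A, b : B a) |
| W | A : s, B : A → s′ | s ⊔ s′ | sup(a : A, b : B a → W(A, B)) |
| Quot | A : Uᵢ, R : A → A → Prop | Uᵢ | mk(a : A) |

Write Tⱼ[π, ȳ] for the type of the j-th field and sⱼ for its sort. For D ≠ Quot and every sort s″ there is an eliminator

  elim(π, C : D(π) → s″, m̄, w : D(π)) : C w.

The minor premise m_c takes the fields of c and returns C c(π, ȳ). For succ it also takes a hypothesis of type C n, and for sup one of type Πz:B a. C (b z).

The remaining operators follow. Here A : s, R : A → A → Prop, and A =ₛ B abbreviates Id(s, A, B).

- lift(π, C : s′, m : A → C, h : ∀a b. R a b → Id(C, m a, m b), w : Quot(π)) : C.
- Id(A, a : A, b : A) : Prop, with constructor refl(A, a) : Id(A, a, a).
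- J(A, a, C : Πy:A. Id(A, a, y) → Prop, d : C a refl(A, a), b, e : Id(A, a, b)) : C b e.
- castₛ(A : s, B : s, e : A =ₛ B, a : A) : B.
- Acc(A, R, x : A) : Prop, with constructor intro(A, R, x, h : ∀y. R y x → Acc(A, R, y)) : Acc(A, R, x).
- rec(A, R, C : Πx. Acc(A, R, x) → s′, m, x, p : Acc(A, R, x)) : C x p, where m : Πx h. (Πy. Πr:R y x. C y (h y r)) → C x intro(A, R, x, h).

The *introduction forms* are the sorts, the products, the abstractions, and the terms whose root is a data former, Id, Acc or a constructor. The *eliminators* are elim, lift, J, cast and rec.

**Computation.** The rule β is (λx:A. b) a → b[a/x], for a of the kind of x. The rules ι are

  elim(π, C, m̄, c(π″, ȳ)) → m_c ȳ  (c ≠ succ, sup)

  elim(C, m̄, succ(n)) → m_succ n elim(C, m̄, n)

  elim(π, C, m, sup(π″, a, b)) → m a b (λz:B a. elim(π, C, m, b z))

  lift(π, C, m, h, mk(π″, a)) → m a

  J(A, a, C, d, b, refl(A″, a″)) → d

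  cast(A, B, refl(A″, a″), a) → a

  rec(A, R, C, m, x, intro(A″, R″, x″, h)) → m x h (λy:A. λr:R y x. rec(A, R, C, m, y, h y r)).

In each rule the constructor carries the sorts that the eliminator expects. Doubly primed letters are separate pattern variables and do not occur on the right. As in Will's kernel, rec reads x from its own arguments.

The eliminator of Id into a data universe U is definable. It casts d along the proof of C a refl(A, a) =_U C b e that J obtains from e. On refl it reduces to d in two steps.

### 2.2 Structural axioms and trust rules

In this subsection U ranges over the sorts Uᵢ. The *structural axioms* are the following propositions, with one copy for each choice of sorts.

**Accessibility.** Write p° for intro(A, R, x, inv A R x p). Then

  inv : ∀A R x. Acc(A, R, x) → ∀y. R y x → Acc(A, R, y),

  exp : ∀A R C x p. C x p° =_U C x p.

**Products.** Let s be Prop or U. Let θ be the list of variables

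  A, A′ : s,  F : A → U,  F′ : A′ → U,  e : (Πx:A. F x) =_U (Πx:A′. F′ x).

For y : A′, write y† for castₛ(A′, A, dom θ, y). Then

  dom : ∀θ. A′ =ₛ A,   cod : ∀θ. ∀y:A′. F y† =_U F′ y.

**Data formers.** Let c be a constructor of D, where the index of s_D is at most that of U. Let e : D(π) =_U D(π′). By recursion on j, put

  inj_{c,j} : ∀π π′ e y₁ … yⱼ₋₁. Tⱼ[π, ȳ] =_{sⱼ} Tⱼ[π′, z̄],

  zⱼ := cast_{sⱼ}(Tⱼ[π, ȳ], Tⱼ[π′, z̄], inj_{c,j} π π′ e y₁ … yⱼ₋₁, yⱼ).

**Definition 2.2 (Trust rules).** A proof is *trusted* if it is closed, normal, and not an introduction form. For trusted p and e, the trust rules are

(T1) rec(A, R, C, m, x, p) → cast_U(C x p°, C x p, exp A R C x p, rec(A, R, C, m, x, p°)), when rec targets U;

(T2) cast_U(s, s, e, a) → a;

(T3) cast_U(Πᵈx:A. B, Πᵈx:A′. B′, e, f) → λy:A′. cast_U(F y†, F′ y, cod θ y, f y†);

(T4) cast_U(D(π), D(π′), e, c(π″, ȳ)) → c(π′, z̄), for D and U as above.

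In (T3), F is λx:A. B and F′ is λx:A′. B′. Both products bind a variable of the kind of y, and s is Prop or U according to that kind. The proof p or e is the *witness* of the step.

The relation → is the compatible closure of β, ι and the trust rules, and ≡ is the equivalence it generates. "Normal" refers to →. The definition is not circular, because whether a term is a redex depends only on the normality of its proper subterms. Being a redex is thus a decidable syntactic property.

For example, for trusted e the term cast(Nat, Nat, e, succ(zero)) reduces to succ(cast(Nat, Nat, inj e, zero)). The proof inj e is again trusted, so the term reduces further to succ(zero). No trust rule fires on an eliminator that produces a proof.

### 2.3 Typing

An *environment* 𝒮 assigns a closed data term to each of a set of axioms, including the structural ones. It is *computable* if the set and the assignment are.

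Write A ≤ B if A ≡ B, or if A ≡ ΠΔ. Uᵢ and B ≡ ΠΔ. Uⱼ for one prefix ΠΔ and i ≤ j. The empty context is well formed, and so is Γ, x:A when Γ ⊢ A : s and x is fresh of kind k(s). Over well-formed contexts the rules of K\*(𝒮) are:

- **Var, Sort.** Γ ⊢ x : A for (x:A) ∈ Γ, and Γ ⊢ s : s⁺.
- **Ax.** If (α : T) ∈ 𝒮, ⊢ T : s, and α has kind k(s), then Γ ⊢ α : T.
- **Π.** If Γ ⊢ A : s, x has kind k(s), and Γ, x:A ⊢ B : s′, then Πx:A. B, marked k(s′), has type Prop if s′ = Prop and type s ⊔ s′ otherwise.
- **Lam.** If Γ, x:A ⊢ b : B and Γ ⊢ Πˡx:A. B : s, where l is the kind of b, then Γ ⊢ λx:A. b : Πˡx:A. B.
- **App.** If Γ ⊢ f : Πˡx:A. B and Γ ⊢ a : A, with a of the kind of x, then Γ ⊢ f a : B[a/x].
- **Op.** For o(x̄ : T̄) : T, if Γ ⊢ tⱼ : Tⱼ[t̄/x̄] for all j, then Γ ⊢ o(t̄) : T[t̄/x̄].
- **Sub.** If Γ ⊢ t : A, Γ ⊢ B : s, A ≤ B, and t has kind k(s), then Γ ⊢ t : B.

An environment is *well formed* if Ax applies to each of its axioms. From now on 𝒮 is well formed. The calculus K has the same typing rules, with no axioms and no trust rules.

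## 3 Syntactic metatheory

**Lemma 3.1 (Confluence).** *The relation → is confluent and stable under substitution. The same holds if the witnesses are restricted to any set of trusted proofs.*

*Proof.* Label abstractions and applications by kinds, and count each choice of sorts and of a witness as a separate rule. The result is a left-linear combinatory reduction system whose rules preserve kinds.

Two left-hand sides do not overlap at the root, because a trusted proof is neither refl nor intro. Below the root, a left-hand side consists of introduction forms, which head no rule, and possibly a witness, which contains no metavariable and no redex. The system is therefore orthogonal, and orthogonal combinatory reduction systems are confluent (Klop 1980; Klop, van Oostrom and van Raamsdonk 1993). Substitution leaves witnesses unchanged, since they are closed. ∎

A reduct of an introduction form has the same root. Hence convertible introduction forms have the same root and convertible components. It follows that ≤ is a preorder stable under substitution. If A ≤ B, then A and B reduce either to one term or to ΠΔ. Uᵢ and ΠΔ. Uⱼ with i ≤ j. A term related by ≤ to a product reduces to a product with the same kinds, a convertible domain, and a codomain related in the same direction.

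**Lemma 3.2 (Structural properties).** *Typing is closed under weakening, substitution, and replacement of a context entry by a convertible type whose sort has the same kind. If Γ ⊢ t : T, then:*

1. *(inversion) the rule for the root of t derives Γ ⊢ t : T′ for some T′ ≤ T;*
2. *(validity) Γ ⊢ T : s for a sort s such that t has kind k(s).*

*Proof.* Each statement is proved by induction on derivations, as for the Extended Calculus of Constructions (Luo 1994). Inversion uses transitivity of ≤. For validity at App, inversion on Πˡx:A. B shows that l is the kind of f and that B has a sort of kind l, and substitution concludes. At Op, each signature is well formed by inspection, and substitution concludes again. The other cases are read off the premises. ∎

**Lemma 3.3 (Subject reduction).** *If Γ ⊢ t : T and t → t′, then Γ ⊢ t′ : T.*

*Proof.* Steps below the root follow by induction, using context conversion and the fact that a → a′ implies B[a/x] ≡ B[a′/x]. At the root, by validity and Sub, it suffices to give t′ the type found by inversion or a smaller one.

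For β, use injectivity of products and substitution. For ι, injectivity makes the doubly primed arguments convertible with the corresponding arguments of the eliminator. The fields therefore have the types that the minor premise expects, and the two result types are convertible. For cast on refl, injectivity gives A ≡ B.

For (T1), p° has type Acc(A, R, x), and exp supplies the required equation. Rule (T2) is immediate. For (T3), inversion and cumulativity give A, A′ : s, F : A → U and F′ : A′ → U. Since F x ≡ B and F′ x ≡ B′, the list θ has the types that dom and cod expect. Hence y† : A and f y† : F y†, and the body has type F′ y ≡ B′[y/x]. For (T4), injectivity gives π″ ≡ π, so yⱼ : Tⱼ[π, ȳ]. Induction on j then gives zⱼ : Tⱼ[π′, z̄]. ∎

**Inference.** Define Γ ⊢ t ⇒ T by recursion on t.

- Variables, sorts and axioms infer their declared types.
- A product infers the sort given by its typing rule, when the inferred types of A and B reduce to sorts of the marked kinds.
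- An abstraction λx:A. b infers Πx:A. B, marked with the kind of b, when the inferred type of A reduces to a sort of the kind of x and b ⇒ B under x:A.
- An application f a infers B[a/x] when f ⇒ T →\* Πx:A. B and a ⇒ A′ ≤ A, with a of the kind of x.
- A term o(t̄) infers T[t̄/x̄] when tⱼ ⇒ T′ⱼ ≤ Tⱼ[t̄/x̄] for all j.

**Lemma 3.4 (Principal types and strengthening).** *Let Γ be well formed.*

1. *If Γ ⊢ t ⇒ T, then Γ ⊢ t : T, and T is unique up to ≡.*
2. *If Γ ⊢ t : T, then Γ ⊢ t ⇒ T₀ for some T₀ ≤ T.*
3. *A closed subterm of a typable term is typable in the empty context.*

*Proof.* (1) Use induction on t. The reducts of inferred types are well formed by Lemmas 3.2 and 3.3, so Sub applies wherever ≤ or reduction is used. Uniqueness follows from injectivity.

(2) Use induction on the derivation. A type below a sort reduces to a sort of the same kind, and the sort of a product is monotone in those of its components. At App, the inferred type of f reduces to Πx:A₀. B₀ with A₀ ≡ A and B₀ ≤ B. Hence f a infers B₀[a/x] ≤ B[a/x]. The remaining cases are immediate.

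(3) By inversion the subterm is typable in some context, so it infers a type there. Inference consults only the entries of free variables. The subterm thus infers the same type in the empty context, and (1) applies. ∎

## 4 The set-theoretic model

The model follows Miquel and Werner (2003) and Will (2026, §2.9): the interpretation is partial, and reduction preserves every value that is defined. Types also carry labels, which make the type formers injective.

Fix inaccessible cardinals κ₀ < κ₁ < ⋯, and write Vᵢ for V_{κᵢ}. A *type* is a pair X = (label, El X). The *propositions*, of kind p, are (prop, ∅) and (prop, {•}). The *data types*, of kind d, are the pairs with any other label.

**Definition 4.1 (Interpretation).** Fix a set as the value of each data axiom. The value ⟦t⟧ρ is defined as follows.

- Every proof denotes •. A data variable x denotes ρ(x).
- Prop denotes the type labeled Prop whose elements are the two propositions. Uᵢ denotes the type labeled Uᵢ whose elements are the data types in Vᵢ.
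- A data abstraction λx:A. b denotes the graph of v ↦ ⟦b⟧ρ[x ↦ v] on El X. This requires that A denote a type X of the kind of x, and that the body be defined at every v ∈ El X.
- A data application is defined when its head denotes a function whose domain contains the value of the argument. It denotes the result.
- Πˡx:A. B is defined when A denotes X and λx:A. B denotes a family F of types of kind l. For l = p it is the proposition that holds when all F(v) hold. For l = d it has label (Π, X, F), and its elements are the dependent functions.
- A data term o(t̄) is defined when its arguments have values that *fit* its signature, meaning that each lies in the type that the signature gives it at the preceding values.

The last clause is read first for type formers, then for constructors, then for eliminators. The type D(π) has label (D, π). Its elements are respectively the natural numbers, the tagged elements, the pairs, the well-founded trees, or the classes of the equivalence relation generated by R. Constructors, elim and lift have their usual meanings.

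The proposition Id(A, a, b) holds when a = b, and Acc(A, R, x) holds when x is accessible for R. A cast denotes its last argument. The operator rec denotes g(x), where g is defined on accessible elements by g(x) = m(x)(•)(y ↦ r ↦ g(y)).

Whenever values fit the signature of an operator, the result lies in its result type. For eliminators this follows by the corresponding induction in sets. For cast it holds because fitting forces A = B.

**Definition 4.2 (True environments).** An environment is *true* if the values of its data axioms can be chosen so that, for every axiom α : T, the term T denotes a type and α denotes one of its elements.

The structural axioms are true. This is clear for inv and exp. For the others, equal types have equal labels and hence equal components, and casts denote identities.

The following axioms are also true, at every level:

- irrel and function extensionality;
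- propositional extensionality and excluded middle;
- the equation mk(a) = mk(b) for R-related a and b, and induction on Quot into Prop;
- the data axiom choice : ΠA:Uᵢ. (∃a:A. ⊤) → A.

Together with the structural axioms they form a well-formed computable true environment.

**Lemma 4.3 (Soundness).**

1. *If ⟦t⟧ρ is defined and t → t′, then ⟦t′⟧ρ = ⟦t⟧ρ.*
2. *If 𝒮 is true, Γ ⊢ t : T, and ρ fits Γ, then ⟦T⟧ρ is a type and ⟦t⟧ρ ∈ El ⟦T⟧ρ.*

*Proof.* If a is defined, induction on b shows that ⟦b[a/x]⟧ρ and ⟦b⟧ρ[x ↦ ⟦a⟧ρ] are defined together and equal.

(1) A proof reduces to a proof, so let t be data. Steps below the root follow by induction. At a β-redex, definedness places the argument in the domain of the graph, and the substitution property applies.

If the value of c(π″, ȳ) lies in D(π), then ȳ fits the fields at π, and c(π, ȳ) has the same value. For Quot this holds because a class contains its representative. The ι-rules are therefore the defining equations of the eliminators.

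In (T1), both p and p° denote •, so the inserted cast is defined and is the identity. Rule (T2) is immediate. In (T3) and (T4), definedness of the redex makes its two types equal, so their components are equal. All casts on the right are then defined and are identities. The right side denotes the graph y ↦ f(y), which is f, or the value of c(π, ȳ).

(2) Use induction on the derivation. Formation of products uses inaccessibility, App and Op use the substitution property, and Ax uses truth. For Sub, reduce A and B to one term, or to ΠΔ. Uᵢ and ΠΔ. Uⱼ. Their values are preserved by (1), and in the second case the inclusion of elements follows by induction on Δ. ∎

Since ⊥ has no elements, K\*(𝒮) is consistent for true 𝒮.

Let 𝒯 be the set of trusted proofs that are typable in the empty context. For p, q ∈ 𝒯, write q ≺ p if q has the form inv A R x p y r.

**Lemma 4.4 (Descent).** *If 𝒮 is true, then ≺ is well founded.*

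*Proof.* Suppose that pₙ₊₁ = inv Aₙ Rₙ xₙ pₙ yₙ rₙ lies in 𝒯 for all n. Inversion gives

  ⊢ pₙ : Acc(Aₙ, Rₙ, xₙ),  ⊢ rₙ : Rₙ yₙ xₙ,  ⊢ pₙ₊₁ : Acc(Aₙ, Rₙ, yₙ).

The two types of pₙ₊₁ have a common lower bound by Lemma 3.4, so they are convertible. Hence Aₙ ≡ Aₙ₊₁, Rₙ ≡ Rₙ₊₁ and yₙ ≡ xₙ₊₁. By confluence and Lemma 4.3, convertible closed typable terms have equal values. The values ⟦xₙ⟧ thus form an infinite descending sequence for ⟦R₀⟧. But p₀ shows that ⟦x₀⟧ is accessible. ∎

## 5 Normalization

This section assumes of the well-formed environment 𝒮 only that ≺ is well founded.

### 5.1 Classes and values

Let →₀ be reduction with witnesses restricted to 𝒯. It is confluent by Lemma 3.1. By Lemma 3.4(3), every step from a typable term is a →₀-step. The restriction is needed because the model substitutes untyped terms, and untyped trusted proofs do admit infinite descent.

A *class* is an equivalence class [t] of terms for the conversion generated by →₀. Each class has a kind, and application, operators and substitution act on classes. Let N be the set of classes that contain a →₀-normal form. Let Ne ⊆ N consist of those whose normal form is not an introduction form. Variables and axioms lie in Ne, and

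  if n ∈ Ne and a ∈ N, then n a ∈ Ne.  (N)

A *value* is a pair v = (|v|, content), where |v| is a class. A proof value has content • and is identified with its class. A *neutral value* is a pair (n, ne), where n ∈ Ne is data.

A *function value* on a set E of values is a pair f = (u, (fun, g)). Here u ∈ N is data, and g maps each v ∈ E to a value of class u |v|. Write f·v for g(v). For a proof u, write u·v for u |v|.

**Definition 5.1 (Reducible types).** A *proposition* is a value (u, (prop, S)), where u ∈ N is data and S ⊆ N is a set of proofs that contains every proof in Ne. Its set of elements El is S. Let 𝒰(Prop) be the set of propositions.

The collection 𝒰(Uᵢ) of *data types* of level i, and their elements, are defined by recursion on i and then on set-theoretic rank. Its members are as follows.

1. Each neutral value. Its elements are the neutral values.
2. The value ([s], s), where s is Prop or Uⱼ with j < i. Its elements form 𝒰(s).
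3. Each value ([Πᵈx:A. B], (Π, X, F)). Here X ∈ 𝒰(Prop) ∪ 𝒰(Uᵢ) has class [A] and is a type of the kind of x, and F is a function value on El X, of class [λx:A. B], with results in 𝒰(Uᵢ). The elements are the function values f on El X with f·v ∈ El(F·v) for all v.
4. Each value (D(|π|), (D, π)), where s_D has index at most i and π satisfies the conditions below. Its elements form the least set E that contains the neutral values and the values (c(|π|, |ȳ|), (c, ȳ)) with suitable fields ȳ.

In (4), a parameter of type s lies in 𝒰(s). A parameter B : A → s′ is a function value on El A with results in 𝒰(s′), and R is likewise a curried function value with results in 𝒰(Prop). A suitable field of type A, B or B a is an element of A, B or B·a. The field of succ lies in E. The second field of sup is a function value on El(B·a) with results in E.

Induction on rank shows that every X ∈ 𝒰(Uᵢ) and its set El X lie in Vᵢ. For W, the iteration defining E stops at a regular cardinal below κᵢ that exceeds the sizes of all the sets El(B·a). Thus 𝒰(Uᵢ) is a set. Moreover 𝒰(Uᵢ) ⊆ 𝒰(Uᵢ₊₁), and a type has the same elements at both levels.

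The content of a data type agrees with the normal form of its class. The content is ne when that normal form is not an introduction form, and otherwise it names the root. The same holds for the elements in (4).

**Lemma 5.2 (Reflection).** *Every element of a type X has its class in N and has the kind of X. For every n ∈ Ne of that kind there is an element ↑_X n of X with class n.*

*Proof.* The first claim is read off the definition. For the second, use recursion on X. At a proposition take n. At the sort Prop take the proposition of class n whose elements are all proofs in N. At (Π, X′, F) take the function value of class n that sends v to ↑_{F·v}(n |v|), using (N). In all other cases take (n, ne). ∎

### 5.2 Evaluation

Let ρ assign to variables values of their kinds. The value ⟦t⟧ρ, when defined, has as its class the result of substituting the classes |ρ(x)| in t. Values *fit* a telescope or a context as in Section 4.

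**Definition 5.3 (Evaluation).** Evaluation is the least relation closed under the following clauses.

- A proof evaluates to its class.
- A data variable x evaluates to ρ(x), and a sort s to ([s], s). A data axiom α : T evaluates to ↑_X[α] if T evaluates to a data type X.
- A data abstraction λx:A. b evaluates to the function value v ↦ ⟦b⟧ρ[x ↦ v] on El X. This requires that A evaluate to a type X of the kind of x, that the body evaluate at each v, and that the class of the abstraction lie in N.
- A data application evaluates to f·v, if its head evaluates to a function value f and its argument to a value v in the domain of f.
- Let A evaluate to X, and let λx:A. B evaluate to F, whose results are types of kind l. For l = d, the product Πˡx:A. B has content (Π, X, F). For l = p, it is the proposition whose elements are the proofs u ∈ N with u·v ∈ El(F·v) for all v ∈ El X.
- A data term o(t̄) evaluates only if its arguments evaluate to values v̄ that fit its signature. The result depends on o as follows.

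A data former or a constructor gives the value in Definition 5.1(4). The proposition Id(A, a, b) has as elements the proofs in Ne, together with refl(|A|, |a|) if the values a and b are equal.

The proposition Acc(A, R, x) has element set Sₓ. The family (Sₓ), indexed by x ∈ El A, is the least one such that:

- every proof in Ne lies in Sₓ;
- intro(|A|, |R|, |x|, h) ∈ Sₓ whenever h ∈ N is a proof, h·y ∈ N for all y ∈ El A, and h·y·r ∈ S_y for all such y and all r ∈ El(R·y·x).

For an eliminator o, apply o to the normal forms of the classes |v̄|. There are two cases.

- If this term is not a →₀-redex, its class n lies in Ne. The result is ↑_Y n, where Y is the value of the result type at v̄.
- If it is a redex, say that v̄ *matches* the corresponding rule. The result is the value of the right side of the rule under the *matching assignment*.

The matching assignment gives each whole argument, including a witness, its value in v̄. It gives the field h of intro its class. It reads the parameters of D(π), the fields of c(π″, ȳ), and the components A and F of a product off the content of the corresponding argument. That content has the right form because it agrees with the normal form. In (T3), F and F′ are treated as variables of the right side.

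A term has at most one value, by induction on the evaluation relation. In the matching case the value has the stated class, since the rule is a →₀-step. The two cases also describe eliminators that produce proofs: the class either lies in Ne or equals that of the right side.

**Lemma 5.4 (Invariance).**

1. *If ⟦a⟧ρ = v, then ⟦b[a/x]⟧ρ and ⟦b⟧ρ[x ↦ v] are defined together and equal.*
2. *If ⟦t⟧ρ is defined and t →₀ t′, then ⟦t′⟧ρ = ⟦t⟧ρ.*

*Proof.* Each clause for a compound term depends only on its class and on the values of its immediate subterms. This gives (1) by induction on b, and (2) for steps below the root. Statement (2) is trivial for proofs, whose class does not change. At a data β-redex the argument lies in the domain of the function value, and (1) applies.

Let t = o(t̄) be any other data redex. Roots of introduction forms survive substitution and reduction, and a witness is closed and normal. The values of t̄ therefore match the same rule. The matching assignment gives each variable of the right side the value of the term that instantiates it in t′. By (1), t′ has the value of the right side under that assignment, which is the value of t. ∎

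**Lemma 5.5 (Products).** *Let ⟦A⟧ρ = X ∈ 𝒰(s), with x of kind k(s), and let ⟦B⟧ρ[x ↦ v] = Y_v ∈ 𝒰(s′) for all v ∈ El X. Then:*

1. *Πx:A. B evaluates to a type Z at the sort prescribed by its typing rule;*
2. *if f ∈ El Z, then f·v ∈ El Y_v for all v;*
3. *if ⟦b⟧ρ[x ↦ v] ∈ El Y_v for all v, then ⟦λx:A. b⟧ρ ∈ El Z.*

*Proof.* Choose a substitution σ of representatives for the classes that ρ gives to the free variables, and take x fresh for σ. At v = ↑_X[x], the values of B and b have classes [Bσ] and [bσ]. These lie in N, as does [Aσ]. Hence the classes of λx:A. B, Πx:A. B and λx:A. b lie in N. For s′ = Prop, the elements of Z include all proofs in Ne by (N). The rest follows from the definitions and β. ∎

### 5.3 Reducibility of the operators

A term with values in place of its variables stands for its value under that assignment. By (N), a structural axiom applied to elements of types lies in Ne, and so belongs to every proposition. The model thus never asks whether these axioms are true.

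**Lemma 5.6 (Casts).** *Let X, Y ∈ 𝒰(s), e ∈ El(X =ₛ Y) and a ∈ El X. Then castₛ(X, Y, e, a) evaluates to an element of Y.*

*Proof.* Call (X, Y, a) *good* if the conclusion holds for all applicable s and e. If e is refl, then X = Y and the result is a. If no rule matches, the result is a reflection at Y. These cases cover s = Prop. If (T2) matches, then again X = Y. It remains to treat (T3) and (T4).

Let X and Y have contents (Π, X₁, F) and (Π, Y₁, F′). We claim:

(∗) The triple (X, Y, f) is good if (Y₁, X₁, w) and (F·v, F′·w, f·v) are good for all v ∈ El X₁ and w ∈ El Y₁.

To see this, evaluate the right side of (T3) with y ↦ w. The proofs headed by dom and cod lie in Ne. So y† evaluates to some v ∈ El X₁, and the body evaluates into El(F′·w). Lemma 5.5 concludes.

Now use induction on the larger of the set-theoretic ranks of X and Y. For products, all four types in the hypothesis of (∗) have smaller rank, so (∗) applies.

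For contents (D, π) and (D, π′), use an inner induction on the generation of a ∈ El X. Let a have content (c, ȳ). We show successively that each zⱼ evaluates to an element of Tⱼ[π′, z̄].

- For a nonrecursive field, the two types are parameters or results of parameters. They have smaller rank, and the outer hypothesis applies.
- For the field of succ, the inner hypothesis applies.
- For the field b of sup, the two types are products with domains B·y₁ and B′·z₁ and with constant codomains X and Y. Apply (∗), using the outer hypothesis for the domains and the inner hypothesis for the subtrees b·v.

Hence c(π′, z̄) evaluates to an element of Y. ∎

**Lemma 5.7 (Accessibility).** *If A, R, C, m, x, p fit the signature of rec, then rec(A, R, C, m, x, p) evaluates to an element of C·x·p.*

*Proof.* Fix A, R, C and m. For p ∈ Sₓ, call (x, p) *good* if the conclusion holds. The ι-rule, Lemma 5.5 and the type of m give:

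(∗∗) If p = intro(|A|, |R|, |x|, h) ∈ Sₓ and (y, h·y·r) is good for all y ∈ El A and r ∈ El(R·y·x), then (x, p) is good.

First let p ∈ Ne. If rec targets Prop, or if the normal form of p is not in 𝒯, then no rule matches and (x, p) is good.

For the remaining p ∈ Ne, use ≺-induction on the normal form p₀ ∈ 𝒯, for all x at once. Put h = inv |A| |R| |x| p. For all y and r, the class h·y·r lies in Ne. Its normal form is inv A₀ R₀ x₀ p₀ y₀ r₀, where the subscript denotes normal forms. This term either lies outside 𝒯 or is ≺ p₀. In both cases (y, h·y·r) is good.

It follows that p° ∈ Sₓ and, by (∗∗), that (x, p°) is good. The right side of (T1) casts the resulting element of C·x·p° along a proof in Ne. By Lemma 5.6 it evaluates to an element of C·x·p.

Thus (x, p) is good for every proof p ∈ Ne. Induction on the generation of (Sₓ), with (∗∗), covers all remaining p. ∎

**Lemma 5.8 (Operators).** *If v̄ fits the signature o(Δ) : T, then T evaluates to a type at v̄, and o(v̄) evaluates to one of its elements.*

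*Proof.* The result type is a sort, an argument, a motive applied to arguments, or a type former at fitting arguments, so it evaluates to a type. By Lemma 5.5, the conditions on parameters and fields in Definition 5.1(4) say exactly that they fit. The claim for type formers and constructors therefore holds by definition. The operators cast and rec are treated in Lemmas 5.6 and 5.7.

For J, either e ∈ Ne and the result lies in Ne, or e = refl(|A|, |a|) and a = b. In the second case the result is d, and C·b·e is the type of d.

For elim and lift, use induction on the generation of w. A neutral w gives a reflection. Otherwise w is the value of c(π, ȳ) for fitting ȳ. The recursive calls evaluate correctly by the induction hypothesis, together with Lemma 5.5 for sup. The minor premise then returns an element of C·w, or of C in the case of lift. ∎

**Theorem 5.9 (Normalization).** *If ≺ is well founded, every typable term of K\*(𝒮) has a normal form.*

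*Proof.* We show by induction on the derivation that, if Γ ⊢ t : T and ρ fits Γ, then ⟦T⟧ρ is a type and ⟦t⟧ρ is one of its elements.

Var and Sort are immediate. For Ax, the premise makes ⟦T⟧ a type, and Lemma 5.2 applies. The rules Π, Lam and App follow from Lemmas 5.5 and 5.4(1). Op follows from Lemmas 5.8 and 5.4(1).

For Sub, both A and B evaluate to types by the induction hypotheses. They reduce to one term, or to ΠΔ. Uᵢ and ΠΔ. Uⱼ. Both are typable, so by subject reduction all these steps are →₀-steps, and Lemma 5.4(2) preserves the values. In the second case the inclusion of elements follows by induction on Δ from 𝒰(Uᵢ) ⊆ 𝒰(Uⱼ).

Given Γ ⊢ t : T, define ρ along Γ by ρ(x) = ↑_{⟦A⟧ρ}[x] for each entry x:A. Then ρ fits Γ, and ⟦t⟧ρ has class [t]. Hence [t] ∈ N, and by confluence t reduces to a →₀-normal term. That term is typable, so it is also →-normal. ∎

## 6 Decidability and canonicity

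By Lemma 4.4, Theorem 5.9 applies to every true environment.

**Corollary 6.1 (Decidability).** *If 𝒮 is true and computable, then conversion of typable terms and the judgment Γ ⊢ t : T are decidable.*

*Proof.* One-step reduction is computable, so enumerating the reducts of a typable term finds its normal form. Both ≡ and ≤ are decided by comparing normal forms.

Run the inference of Section 3 from left to right, taking normal forms as the required reducts. Every term that it normalizes is typable by the checks already made. So the procedure terminates, and by Lemma 3.4 it finds a principal type exactly when the term is typable. To decide Γ ⊢ t : T, check the entries of Γ in order, infer a sort of the appropriate kind for T, and compare the inferred type of t with T. ∎

Call a term *clean* if each occurrence of a data axiom in it lies inside a proof or inside a subterm with root ∀, Id or Acc. A program is thus a closed, clean, typable data term.

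**Theorem 6.2 (Canonicity).** *If 𝒮 is true, the normal form of every program is an introduction form. A program of type Nat reduces to the numeral of its value in the model of Section 4.*

*Proof.* Clean terms are closed under substitution of clean terms. They are also closed under reduction. A step inside a proof, or inside a subterm with root ∀, Id or Acc, leaves a subterm of the same form. Any other step contracts a data redex. Its right side is built from proofs, from arguments of the redex, and from components of its data patterns, all of which are clean.

It therefore suffices to show, by induction on size, that a normal program t is an introduction form. It is not a variable or an axiom. By inversion, an introduction form whose type is a product is an abstraction over a variable of the expected kind. One whose type is D(π), Id or Acc is a constructor of that type. Each remaining possibility for t yields a redex.

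- If t is f a, then f is a normal program and hence an abstraction, so β applies.
- If t is headed by elim or lift, its last argument is a constructor, so ι applies.
- If t is rec(A, R, C, m, x, p), then p is closed and normal. It is headed by intro or is trusted, so ι or (T1) applies.
- If t is cast_U(A, B, e, a), then e is refl, in which case ι applies, or e is trusted.

In the last case, A and B are introduction forms of type U by the induction hypothesis. Each is therefore a sort, a data product, or a term D(π) with s_D ≤ U. By Lemma 4.3 applied to e, they denote the same type and so have the same label. They are thus the same sort, or products over variables of the same kind, or instances of the same D. In the third case a is a constructor by the induction hypothesis. So (T2), (T3) or (T4) applies.

At type Nat, iterating the statement gives a numeral, and Lemma 4.3(1) identifies its value. ∎

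**Proposition 6.3 (Proofs remain distinct).** *No trust rule applies within a typable term that mentions no axiom. Two such terms are convertible exactly when they are βι-convertible.*

*Proof.* A closed, normal, typable term without axioms is an introduction form. Otherwise its head or its eliminated argument is one by induction, and β or ι applies. By Lemma 3.4(3), a typable term without axioms therefore has no trusted subterm. Since β and ι introduce no axioms, the same holds of its reducts, and confluence concludes. ∎

In particular, the proofs

  tt := λP:Prop. λp q:P. p  and  ff := λP:Prop. λp q:P. q

are not convertible, although irrel proves them equal. Theorem A now follows from Lemmas 3.1, 3.3, 4.3 and 4.4, Theorems 5.9 and 6.2, Corollary 6.1 and Proposition 6.3.

Some hypothesis on the axioms is necessary.

**Proposition 6.4.** *If every typable term of K\*(𝒮) has a normal form, then K\*(𝒮) is consistent.*

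*Proof.* Let R be the constant relation ⊤ on Nat, and let ⋆ : ⊤. For a closed proof p of Acc(Nat, R, zero), let t_p be rec applied to p, with constant motive Nat and minor premise λx h g. succ(g zero ⋆).

We show by induction on n that every t_p is convertible to a term succⁿ(u). Normalize p. If it is headed by intro, then t_p reduces to succ(t_q) for another closed proof q. If it is trusted, then t_p reduces to a cast of t_{p°} from Nat to Nat along a trusted proof. The first case applies to t_{p°}, and (T4) moves the cast past each succ.

By confluence, t_p has no normal form. A closed proof of ⊥ would supply such a p. ∎

## 7 The limit of definitional proof irrelevance

For f : Nat → Nat, let E_f be the proposition ∃n:Nat. f n ≠ 0. The next lemma is the unbounded search of the Rocq standard library.

**Lemma 7.1 (Search).** *K has a term search_f : E_f → Sig(Nat, λn. f n ≠ 0), uniformly in f. Its typing does not use the ι-rule of rec.*

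*Proof.* Let R y x say that y = succ(x) and f x = 0. Induction on k shows that, for all x, if f(x + k) ≠ 0 then x is accessible. Hence E_f implies Acc(Nat, R, 0). Apply rec to that proof with a constant motive. At x, analyze f x: if it is zero, make the recursive call at succ(x), and otherwise return x with the proof that f x ≠ 0. ∎

In a true environment, Theorem 6.2 shows that this search returns a witness for any program f and any closed proof of E_f, including a classical one. Under definitional proof irrelevance, that answer would also be available from a mere hypothesis of E_f. The precise form of Theorem B exploits this.

**Theorem 7.2 (Impossibility).** *Let L be a type theory that contains the terms and typing rules of K and is closed under weakening and substitution. Let its conversion, typed or untyped, be a congruence containing β and the ι-rules, except possibly that of rec. Suppose that:*

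1. *⊥ has no closed proof in L;*
2. *every closed term of K that has type Nat in L is convertible in L to a numeral;*
3. *tt ≡ ff in L.*

*Then conversion of typable terms and type checking in L are undecidable.*

*Proof.* Applying (3) to a proposition and two of its proofs shows that those proofs are convertible. So (3) is equivalent to definitional proof irrelevance.

Take disjoint computably enumerable sets A₁ and A₂ that no decidable set separates. Let g(e, n) be i if e has entered Aᵢ by stage n, and 0 otherwise. The function g can be taken primitive recursive. From e one thus computes a closed term f_e of K such that f_e n reduces to g(e, n) for each numeral n. In the context h : E_{f_e}, put

  t_e := f_e (fst (search_{f_e} h)) : Nat.

Suppose e ∈ Aᵢ. Then E_{f_e} has a closed proof p in K. By (2), fst(search_{f_e} p) is convertible to a numeral n. The second projection is a closed proof of f_e n ≠ 0, so g(e, n) ≠ 0 by (1). Disjointness gives g(e, n) = i. Since h ≡ p, we obtain

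  t_e ≡ t_e[p/h] ≡ i.

For e ∈ A₁, it follows that t_e ≡ 1 and that refl(Nat, 1) has type Id(Nat, t_e, 1). For e ∈ A₂ both statements fail, because substituting p would give a closed proof of Id(Nat, 2, 1), and hence of ⊥. A decision procedure for either statement would separate A₁ from A₂. ∎

The proof uses accessibility only through Lemma 7.1. It assumes nothing about the mechanism by which L achieves canonicity.

## 8 Position among related theories

| Theory | Proof irrelevance | Acc into data | Canonicity | Decidable conversion |
|---|---|---|---|---|
| Will (2026) | axiom | yes | no | if reduction terminates |
| Lean with its axioms | definitional | yes | no | no |
| Pujet and Tabareau (2023) | definitional | no | yes | yes |
| Felicissimo et al., propositional unfolding | definitional | yes | up to provable equality | yes |
| Felicissimo et al., definitional unfolding | definitional | yes | yes | no |
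| K\*(𝒮), for 𝒮 as in Theorem A | axiom | yes | yes, for programs | yes |

**Observational equality.** Rules (T2)–(T4) are the casts of observational type theory (Altenkirch, McBride and Swierstra 2007; Pujet and Tabareau 2022, 2023), restricted to trusted proofs. The observation that such casts keep propositional axioms from blocking computation comes from that work. The closest result is that of Felicissimo et al. (2026). Theorem A obtains decidability and canonicity by conversion in one theory, by giving up definitional irrelevance. Theorem B shows that this cannot be avoided.

**Undecidability.** Carneiro (2019) and Gilbert et al. (2019) derive undecidability from definitional irrelevance together with the ι-rule of accessibility. Theorem B replaces that rule by canonicity, so it also excludes every restricted unfolding rule that still evaluates closed terms. The looping term of Abel and Coquand (2020) reduces casts between propositions, which the trust rules leave alone.

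**Other treatments of postulates.** Setoid models justify particular extensionality principles by translation (Hofmann 1995; Altenkirch 1999; Pujet 2025). Abel, Danielsson and Eriksson (2023) and Danielsson (2026) show that erased postulates do not block compiled programs. Where Danielsson allows unrestricted transport along erased proofs, the postulates must be implementable with equality reflection. Theorem A concerns the kernel's own conversion and allows arbitrary true propositions.

**Techniques.** Rules that fire only on closed normal terms go back to Church's δ-rule, and Pédrot (2024) uses them for quotation in Martin-Löf type theory. The model of Section 5 draws on Girard's candidates (1972), on the normalization proofs of Altenkirch (1993), Werner (1994) and Goguen (1994), and on the proof-relevant reducibility of Coquand (2019). The additions here are rule (T1) and its termination argument, which passes from truth in one model to well-foundedness in the other.

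## 9 Scope

Theorem A is proved for the calculus of Section 2, with explicit kinds, the listed inductive types and no η-rule. General indexed families are not treated. The theorem gives the existence of normal forms, which suffices for decidability. It does not give termination of every strategy, so it does not establish Hypothesis 6.1 of Will (2026), which asks for strong normalization of the full kernel.

The structural axioms are additional assumptions, validated by the labeled model. No claim is made that K\*(𝒮) is conservative over K with the remaining axioms of 𝒮.

By Proposition 6.4, any proof of normalization also proves the consistency of the axioms. A strong metatheory is therefore to be expected: for Lean's type theory, excluded middle alone already yields the consistency of ZF (Carneiro 2026). Theorem B uses no large cardinals.
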